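# LEARNING A FIXED NUMBER OF FEATURE INTERACTIONS OF UNBOUNDED REAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive-order models predict with sums of products of powers and treat the exponents, or orders, as real parameters. Two obstacles stand in the way of learning them provably: large orders make the labels vary over exponentially many scales, and nearby orders allow almost complete cancellation. We overcome both when the number of terms is fixed. Suppose that $m$ positive features have a known distribution whose logarithm is log-concave and satisfies mild regularity conditions. Standard log-normal features and absolute values of standard Gaussians qualify. From $\tilde O(m\log d\,\log(1/\varepsilon))$ exact random examples, our algorithm learns every $s$-term model with order vectors of norm at most $d$, to relative error $\varepsilon$ outside any fixed fraction of the inputs. It returns at most $s$ terms and uses polynomially many real-number operations. There is no assumption on the coefficients or on the separation or independence of the order vectors. The hidden constants depend on $s$ and are not explicit. At fixed accuracy, the algorithm also tolerates a small constant relative noise. Under standard lattice assumptions, that noisy guarantee is impossible for even one complex rotation.

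## 1 INTRODUCTION

Many predictive models combine their inputs through terms $x_1^{\alpha_1}\cdots x_m^{\alpha_m}$. Factorization machines (Rendle, 2010) fix the order vectors $\alpha$ in advance. Product-unit networks (Durbin & Rumelhart, 1989), AFN (Cheng et al., 2020) and EulerNet (Tian et al., 2023) learn them as real parameters. *Rotative Factorization Machines* (RFM) ask for orders that are both learned and arbitrarily large. Since powers explode as the order grows, RFM replaces them with rotations of modulus one. Its analysis concerns representation and the size of gradients. It does not address whether an efficient algorithm can find orders of unbounded size from data.

The available learning guarantees have two limitations. First, they scale badly with the order. The sparse-polynomial algorithm of Andoni et al. (2014) needs integer orders and has a cost exponential in the degree. Taking logarithms removes this cost for a single term (Andoni et al., 2019), but does not linearize a sum. Second, they do not handle cancellation between real orders. Approximating the logarithm of a sum by the logarithm of its largest term (Kanj et al., 2024) is accurate only where one term dominates. With real orders this may happen almost nowhere. For example, $(x^{\alpha+t\gamma}-x^\alpha)/t$ converges as $t\to0$, although both terms diverge.

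This paper removes both limitations for a fixed number of terms and a known regular distribution of positive features. Given exact labels, the number of examples is nearly linear in the number of features and, up to lower-order factors, logarithmic in both the order and the inverse accuracy (Theorem 3.1). No condition number appears. To our knowledge, no polynomial-time guarantee for arbitrary real orders was previously available even for two terms.

The algorithm makes use of the growth that rotations are designed to suppress. A sum of real exponentials is unbounded along every line on which it is not constant, so examples with large labels reveal the directions that matter. This yields a learner of constant relative accuracy that is unaffected by scale and cancellation. We apply it repeatedly to its own residual, compressing the hypothesis after each round.

## 2 PRELIMINARY

Let $x\in(0,\infty)^m$ and $z=\log x$, coordinatewise. We rescale the features so that $\mathbb Ez=0$, which changes only the coefficients below. The target is a nonzero *signomial*

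$$f=\sum_{l=1}^{s}c_l\,x_1^{\alpha_{l,1}}\cdots x_m^{\alpha_{l,m}}=\sum_{l=1}^s c_le^{\langle\alpha_l,z\rangle},\qquad c_l\in\mathbb R,\quad \alpha_l\in\mathbb R^m,\quad\|\alpha_l\|_2\le d. \tag{1}$$

This is one coordinate of the interaction function in Eq. 1 of RFM, with coefficients attached and the features observed. An exact example is an independent draw of $(z,f(z))$.

**Definition 2.1.** The features are *$K$-regular* if $z$ has density $e^{-\Phi}$ for a convex $C^1$ function $\Phi:\mathbb R^m\to\mathbb R$, and, with the *score* $S=\nabla\Phi(z)$,

$$\|\langle u,z\rangle\|_{L^4}\le K,\qquad \|\langle u,S\rangle\|_{L^4}\le K,\qquad \mathbb E[\Phi(z+v)-\Phi(z)]\le Ke^{K\|v\|} \tag{2}$$

for all unit vectors $u$ and all $v\in\mathbb R^m$.

Gaussian $z$ is regular, with $K$ independent of $m$, if its covariance eigenvalues lie between two positive constants. So are i.i.d. half-normal, exponential, gamma and Weibull features. For these, each coordinate has potential $be^{at}-kt$ plus a constant, and it contributes $(k/a)(e^{av_j}-1-av_j)$ to the last expectation in Eq. 2. The moment bounds follow from independence.

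**Computation.** The learner knows $s,K,d$ and can evaluate the score at cost $O(m^2)$. Real arithmetic, comparisons, $\exp$, $\log$ and extraction of the real roots of a bounded-degree polynomial have unit cost. We make no claim about bit complexity.

**Notation.** $P_V$ is the orthogonal projection onto $V$, and $\mathbb B(z,t)$ is a closed ball. An affine function $L$ has norm $\|L\|=\|(L(0),\nabla L)\|_2$. The class $\mathcal E(n,\rho)$ consists of real exponential sums with at most $n$ terms and exponents of norm at most $\rho$. For such a sum,

$$\|h\|_\circ=\sup_{\|z\|\le1}|h(z)|,\qquad |h|_n=\Big(\sum_{j<n}\|\nabla^jh(0)\|_F^2\Big)^{1/2}.$$

Both norms measure the function itself, and can be far smaller than its coefficients.

## 3 METHODOLOGY

We divide the true order vectors into groups of bounded radius whose centers $\beta_k$ are far apart. Given a hypothesis $\hat f$ with orders near these centers, the residual is

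$$R=f-\hat f=\sum_ke^{\langle\beta_k,z\rangle}h_k(z),\qquad h_k\in\mathcal E(2s,\rho). \tag{3}$$

Omitting groups with $h_k=0$, put

$$\nu_k=\|h_k\|_\circ,\qquad \ell_k(z)=\log\nu_k+\langle\beta_k,z\rangle,\qquad M=\max_k\ell_k,\qquad \Omega_k=\{M=\ell_k\}. \tag{4}$$

On most inputs, $\log|R|$ is within a constant of $M$. Each round locates the pieces $\ell_k$ whose cells $\Omega_k$ have noticeable probability (Section 3.1), and then shrinks their errors $\nu_k$ (Section 3.2).

### 3.1 LOCATING LARGE ORDERS

**Subspace Search.** Let $A$ be the event that a suitably normalized label is large. It depends only on $P_Uz$, for an unknown subspace $U$ of bounded dimension. Given the current subspace $V$ and a bump function $\varphi$ of $P_Vz$, consider the $m\times(m+1)$ matrix

$$D=\mathbb E\Big[\mathbf 1_A\Big((\varphi S-\nabla\varphi)\,(1,z^\top)-\varphi\,[\,0\;\;I\,]\Big)\Big]. \tag{5}$$

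Integration by parts shows that its columns lie in $U$. We prove that $D$ has a component of constant size outside $V$ whenever the label can be made large by a bounded move orthogonal to $V$. The procedure SEARCH adds such components to $V$ until none remains.

**Halving the Scale.** Suppose $\|L-\ell_k\|\le\Delta$. Applied to $(\log|R|-L)/\Delta$, SEARCH finds a subspace that nearly contains the normalized correction to $L$. A finite net and a test on fresh examples then halve $\Delta$. The procedure LOCATE reaches constant error after $O(\log d)$ halvings.

### 3.2 RESOLVING NEARBY ORDERS

**Fitting a Group.** On $\Omega_k$, the normalized residual $e^{-L}R$ is close to an exponential sum with bounded exponents. The procedure FIT approximates this sum as a function, using SEARCH again. It does not try to separate the individual terms.

**Compression.** Adding the fit to $\hat f$ reduces the error but creates new terms. To remove them, we find a shortest exponential sum that approximately matches the derivatives of order below $4s$ at the origin. This is a polynomial system of constant size, however small the error has become.

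### 3.3 DISCUSSION

Repeating these steps gives the main result.

**Theorem 3.1.** *Fix $s\ge1$, $K\ge1$ and $\delta\in(0,1)$. There is an algorithm with the following guarantee for all $m\ge1$, $d\ge3$ and $\varepsilon\in(0,1/3]$, every known $K$-regular distribution, and every $f$ in Eq. 1. With $n_0=m\ln d\,\ln(1/\varepsilon)$, it uses $N=O(n_0\log(2n_0))$ exact examples and $O(m^2N)$ operations. With probability at least $0.9$, it returns a signomial $\hat f$ with at most $s$ terms such that*

$$\Pr_z\big(|\hat f(z)-f(z)|\le\varepsilon|f(z)|\big)\ge1-\delta. \tag{6}$$

*The implied constants depend only on $s,K,\delta$. See proof in Appendix A.5.*

The error in Eq. 6 is relative to $|f(z)|$, so the guarantee remains meaningful when the terms nearly cancel. The dependence on $m$ is essentially the best possible: even for one term, fewer than $m$ examples leave a direction of the order vector undetermined. Table 1 compares the result with earlier guarantees.

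Table 1: Guarantees for learning orders from random examples.

| Method | Orders | Terms | Main restriction |
|---|---|---|---|
| Andoni et al. (2014) | Integer | Any number | Cost exponential in the degree |
| Andoni et al. (2019) | Integer | One | Does not treat sums |
| Kanj et al. (2024) | Real | Several | Error depends on dominance of one term |
| Theorem 3.1 | Real | Any fixed number | Exact labels, known regular distribution |

## 4 FURTHER STUDY

**Recovering the Orders.** Nearby orders cannot be identified stably in general. When they are separated, the separation enters the cost only through a logarithm. The following statement includes terms that are negligible on every example seen.

**Corollary 4.1.** *In Theorem 3.1 take $\delta=1/4$. Suppose that the $s$ order vectors are at least $\sigma\in(0,1]$ apart and that $\min_l|c_l|\ge\sigma\max_l|c_l|$. Let $0<\xi<\sigma/2$ and $\ln(1/\varepsilon)=C(d+\ln(1/\xi))$, where $C=C(s,K)$ is large enough. Whenever Eq. 6 holds, the orders of $\hat f$ can be matched bijectively with those of $f$, each within distance $\xi$. See proof in Appendix A.6.*

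**Noisy Labels.** At fixed accuracy, exact labels are unnecessary.

**Theorem 4.2.** *Fix $s,K,\delta$ and also $\varepsilon$. There is a constant $\zeta>0$ such that the conclusion of Theorem 3.1 holds for i.i.d. examples $(z,y)$ with $\Pr(|y-f(z)|>\zeta|f(z)|)\le\zeta$. The implied constants may now depend on $\varepsilon$. See proof in Appendix A.5.*

**Comparison with Rotations.** Bruna et al. (2021) consider samples $(z,\gamma\langle w,z\rangle+e\bmod 1)$, where $z$ is Gaussian, $w$ is a hidden unit vector, $\gamma=\Theta(\sqrt m)$ is large enough, and $e$ is Gaussian noise of inverse-polynomial width. They show that efficiently distinguishing these from samples with an independent uniform label gives efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors.

Exponentiating the label gives a single rotation $e^{\mathrm i\langle\alpha,z\rangle}$ with $\|\alpha\|=O(\sqrt m)$ and vanishing relative noise. A predictor satisfying Eq. 6 with $\varepsilon=\delta=0.1$ would distinguish the two cases, as observed for periodic neurons by Song et al. (2021). Theorem 4.2 therefore completes a separation. Assuming those lattice problems are hard, one noisy rotation of order $\Theta(\sqrt m)$ cannot be learned in polynomial time. Any fixed number of noisy real terms can, even at order $2^{\mathrm{poly}(m)}$.

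## 5 RELATED WORK

**Learning Interaction Orders.** Andoni et al. (2014) allow signed features and additive noise, and their cost is polynomial in $s$. In these respects their result is stronger than ours. The closest work on real orders is that of Kanj et al. (2024), who reduce generalized polynomials to noisy max-affine regression. Calafiore et al. (2020) use the same logarithmic viewpoint for positive coefficients. End-to-end algorithms for max-affine or max-linear regression were given by Ghosh et al. (2022) and Gaitonde & Mossel (2024), for Gaussian inputs under geometric assumptions on the pieces. LOCATE avoids such assumptions because we do not control the geometry of the residual.

**Learning Low-Dimensional Structure.** SEARCH builds on PCA for convex concepts (Vempala, 2010), filtered PCA (Chen & Meka, 2020; Chen et al., 2021) and score-function moments (Janzamin et al., 2014). The idea of conditioning on a large label and a small known projection comes from filtered PCA. Chen & Meka (2020) obtain polylogarithmic dependence on accuracy for polynomials of a few Gaussian linear forms, under a nondegeneracy condition that we do not need.

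**Learning without Separation.** Chen et al. (2016) interpolate sparse Fourier sums without a frequency gap, at sample points of their choice. Diakonikolas & Kane (2024) use the principle that a bounded number of moments controls a short sum despite cancellation, and learn $s$-neuron ReLU networks in time $(ms/\varepsilon)^{O(s)}$. Our compression step rests on the same principle. Alternating residual estimation with projection follows iterative hard thresholding (Blumensath & Davies, 2009).

## 6 CONCLUSION

A fixed number of interactions with arbitrary real orders can be learned efficiently from exact examples under a known regular distribution. Large orders add only a logarithmic cost, and cancellation adds none. Several questions remain. Our constants come from compactness and an iterated choice of scales, so we give no usable dependence on $s$ and make no claim of practical efficiency. We also do not treat jointly learned embeddings or the context-dependent orders of RFM.

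## REFERENCES

- Andoni, Dudeja, Hsu, Vodrahalli. Attribute-efficient learning of monomials over highly-correlated variables. ALT, 2019.
- Andoni, Panigrahy, Valiant, Zhang. Learning sparse polynomial functions. SODA, 2014.
- Basu, Pollack, Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- Blumensath, Davies. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal., 2009.
- Bruna, Regev, Song, Tang. Continuous LWE. STOC, 2021.
- Calafiore, Gaubert, Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. IEEE TNNLS, 2020.
- Chen, Kane, Price, Song. Fourier-sparse interpolation without a frequency gap. FOCS, 2016.
- Chen, Klivans, Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- Chen, Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
- Cheng, Shen, Huang. Adaptive factorization network. AAAI, 2020.
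- Diakonikolas, Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT, 2024.
- Durbin, Rumelhart. Product units. Neural Computation, 1989.
- Gaitonde, Mossel. Sample-efficient linear regression with self-selection bias. arXiv:2402.14229, 2024.
- Ghosh, Pananjady, Guntuboyina, Ramchandran. Max-affine regression. IEEE Trans. Inf. Theory, 2022.
- Janzamin, Sedghi, Anandkumar. Score function features for discriminative learning. 2014.
- Kanj, Kim, Lee. Sparse max-affine regression. arXiv:2411.02225, 2024.
- Kim, Samworth. Global rates of convergence in log-concave density estimation. Ann. Statist., 2016.
- Rendle. Factorization machines. ICDM, 2010.
- *Rotative Factorization Machines*. Manuscript.
- Song, Zadik, Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- Tian et al. EulerNet. SIGIR, 2023.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
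- Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS, 2010.

# A THEORETICAL ANALYSIS

Positive constants $c,C$ may change from line to line. They depend on $s$, $K$ and the fixed parameters of the statement at hand. They never depend on $m$, $d$, the target, or the failure probability $\iota\in(0,1/2)$. Every step draws fresh examples, so we may condition on all earlier steps.

## A.1 MARGINALS AND EXPONENTIAL SUMS

**Lemma A.1.** *If $\dim W\le r$, the density $p_W$ of $P_Wz$ is log-concave, and*

$$p_W(w)\le Ce^{-\|w\|/C}\ \text{ for all }w,\qquad p_W(w)\ge c(\Lambda)\ \text{ for }\|w\|\le\Lambda. \tag{7}$$

*Moreover, $\mathbb E[P_WS\mid P_Wz=w]=-\nabla\log p_W(w)$ almost everywhere.*

*Proof.* Log-concavity is Prékopa's theorem. For a unit vector $u$, integration by parts gives $\mathbb E[\langle u,z\rangle\langle u,S\rangle]=1$. Hence the covariance of $z$ lies between $K^{-2}I$ and $K^2I$. Centered isotropic log-concave densities in a fixed dimension have a common envelope $Ce^{-\|w\|/C}$ (Kim & Samworth, 2016). This gives the upper bound.

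By Chebyshev's inequality and a covering, some unit ball of $W$ with bounded center $w_0$ has probability at least $c_0$. The last expectation in Eq. 2 is the relative entropy of $z+v$ with respect to $z$. Taking $v=w-w_0$, the data-processing inequality gives

$$c_0\log\frac1{\Pr(P_Wz\in\mathbb B(w,1))}\le Ke^{K\|v\|}+\log2 .$$

So every unit ball with bounded center contains a point where $p_W\ge c$. Choose one such point in each open orthant based at $w$. Their convex hull contains $w$, and log-concavity gives the lower bound.

The last assertion follows by integrating by parts against smooth compactly supported functions of $P_Wz$. $\square$

We record two consequences. First, every nonzero affine $L$ satisfies

$$\Pr(|L(z)|\le t\|L\|)\le C\sqrt t. \tag{8}$$

We may assume $t\le1/16$. If $\|\nabla L\|\ge\sqrt t\|L\|$, use the density bound. Otherwise $|L(0)|\ge\|L\|/2$, so the event forces $|\langle\nabla L,z\rangle|\ge\|L\|/4$, and Markov's inequality applies.

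Second, for each $p>0$ there are $\vartheta\in(0,1]$ and $\Lambda\ge1$ with the following property. If $\Omega$ is an intersection of at most $s$ halfspaces, $\Pr(\Omega)\ge p$ and $\dim W\le6s$, then

$$\Pr\big(\mathbb B(z,\vartheta)\subseteq\Omega\ \text{ and }\ \|P_Wz\|\le\Lambda\big)\ge p/2. \tag{9}$$

Indeed, the boundary slabs cost at most $Cs\vartheta$, and the norm condition costs at most $6sK^2/\Lambda^2$. We call the points in Eq. 9 *deep*.

**Lemma A.2.** *The following hold uniformly over $h\in\mathcal E(n,\rho)$.*

*(a) $c|h|_n\le\|h\|_\circ\le C|h|_n$. If the projection of $z$ onto the span of the exponents has norm at most $\Lambda$, then $|h(z)|+\|\nabla h(z)\|\le C(\Lambda)\|h\|_\circ$.*

*(b) For each $\zeta>0$ there is $C$ such that $\Pr(\|h\|_\circ/C\le|h(z)|\le C\|h\|_\circ)\ge1-\zeta$.*

*(c) Let $h$ be univariate, with $\|h\|_\circ\le\Lambda$ and $|h(t)-h(0)|\ge1/\Lambda$ for some $|t|\le\Lambda$. For each $\Theta$ there is $|t'|\le C(\Lambda,\Theta)$ with $|h(t')|>\Theta$.*

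*Proof.* Restricting to the span of the exponents, we may assume $m\le n$. For a unit vector $u\in\mathbb C^m$, the function $t\mapsto h(tu)$ solves a monic linear differential equation of order $n$ whose characteristic roots have modulus at most $\rho$. Its initial data are bounded by $|h|_n$. Therefore

$$|h(z)|\le Ce^{C\|z\|}|h|_n\qquad(z\in\mathbb C^m).$$

By Montel's theorem, $\{h:|h|_n=1\}$ has compact closure $\mathcal K$ under locally uniform convergence. Every member of $\mathcal K$ is entire and has $|h|_n=1$, so it vanishes on no real ball. Thus $\|\cdot\|_\circ$ is continuous and positive on $\mathcal K$. Together with Cauchy's estimates, this proves (a).

Each member of $\mathcal K$ has a real zero set of measure zero. By compactness, the volume of $\{\|z\|\le\Lambda:|h(z)|\le t\}$ tends to zero with $t$, uniformly on $\mathcal K$. Now (b) follows from (a) and Eq. 7.

If (c) failed, a subsequence of counterexamples would converge to a nonconstant function bounded by $\Theta$ on $\mathbb R$. Along a further subsequence the characteristic roots converge. The limit therefore has the form $\sum_jq_j(t)e^{\mu_jt}$, with polynomials $q_j$ and real $\mu_j$. Letting $t\to\pm\infty$ shows that such a function is bounded only if it is constant. $\square$

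Part (c) is the property that fails for rotations.

## A.2 SUBSPACE SEARCH

**Lemma A.3.** *For all $r,\Lambda$ there is $\Lambda_0>\Lambda$ such that, for all $\Lambda_1$ and $\vartheta\in(0,1]$, there are $\zeta>0$ and a procedure SEARCH with the following guarantee.*

*Let $\dim U\le r$. Let $E$ and $H$ be Borel sets invariant under translation by $U^\perp$, with $E$ convex and $H\subseteq\{\|P_Uz\|\ge\Lambda_0\}$. Put $A=E^c\cup H$. Call a subspace $V$ incomplete if there are $z_0,z_1$ with*

$$\|P_{U+V}z_0\|\le\Lambda,\quad \|z_1-z_0\|\le\Lambda_1,\quad z_1-z_0\perp V,\quad \mathbb B(z_0,\vartheta)\subseteq E,\quad\mathbb B(z_1,\vartheta)\subseteq A.$$

*Given $O(m\log(m/\iota))$ examples with binary labels $b$ such that $\Pr(b\ne\mathbf 1_A(z))\le\zeta$, SEARCH returns, with probability at least $1-\iota$, a subspace of dimension at most $r$ that is not incomplete. It uses $O(m^2)$ operations per example.*

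*Proof.* **Step 1: an incomplete subspace gives a signal.** Let $V$ be incomplete with $\dim V\le r$. Put $W=U+V$, $Q=P_W-P_V$ and $k=\operatorname{rank}Q\le r$. By projecting, we may assume $z_0,z_1\in W$. If $k=0$, then $z_0=z_1\in E\cap A\subseteq H$, contradicting $\Lambda_0>\Lambda$. So $k\ge1$.

From a $\vartheta/4$-net of the radius-$\Lambda$ ball of $V$, choose $v$ within $\vartheta/4$ of $P_Vz_0$. Define

$$\varphi(z)=(\vartheta/4-\|P_Vz-v\|)_+,\qquad J=\mathbb E\big[\mathbf 1_A\,\varphi\,(\langle S,Q(z-z_0)\rangle-k)\big].$$

We claim that $J\ge c$. Write points of $W$ as $w=y+Qz_0+t\omega$, where $y\in V$, $t\ge0$, and $\omega$ is a unit vector in the range of $Q$. Along each such ray put $q(t)=t^kp_W(w)$. Lemma A.1 and polar coordinates give

$$J=\int\varphi(y)\int\Big(\int_{\{t:\,w\in A\}}-q'(t)\,dt\Big)d\omega\,dy. \tag{10}$$

When $\varphi(y)>0$, the base point $w_0=y+Qz_0$ is within $\vartheta/2$ of $z_0$. Concavity and Eq. 7 give

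$$t\,\tfrac{d}{dt}\log p_W(w)\le\log p_W(w)-\log p_W(w_0)\le C-t/C .$$

Hence there is $t_*$, depending only on $r,\Lambda,K$, such that $-q'(t)\ge t^{k-1}p_W(w)$ for almost all $t\ge t_*$. Set $\Lambda_0=t_*+\Lambda+1$. The ray then meets $H$ only at times $t\ge t_*$.

Since $E$ is convex, the ray leaves it for good at some time $\tau\in[\vartheta/2,\infty]$. As $q(\infty)=0$, the inner integral in Eq. 10 is at least

$$q(\tau)+\int_{\{t<\tau:\,w\in H\}}t^{k-1}p_W(w)\,dt.$$

If $\tau\le\Lambda_1+1$, then $q(\tau)\ge c$ by Eq. 7. Otherwise every point of $A$ with $t\le\Lambda_1+1$ is counted in the second term. Since $p_W$ is bounded, in both cases the inner integral is at least

$$c\int_{\{t\le\Lambda_1+1:\,w\in A\}}t^{k-1}p_W(w)\,dt .$$

It follows that $J\ge c\,\mathbb E[\varphi\mathbf 1_A\mathbf 1\{\|Q(z-z_0)\|\le\Lambda_1+1\}]$. The set

$$\{w\in W:\ \|P_Vw-v\|\le\vartheta/8,\ \|Q(w-z_1)\|\le\vartheta/2\}$$

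lies in $\mathbb B(z_1,\vartheta)\subseteq A$. On it the last indicator equals one and $\varphi\ge\vartheta/8$. Its probability is at least a constant by Eq. 7. This proves the claim.

**Step 2: the signal is observable.** Let $D_v=[D^0\;D^1]$ be the matrix in Eq. 5, with first column $D^0$. Since $Q\nabla\varphi=0$,

$$J=\operatorname{tr}(QD^1)-\langle Qz_0,D^0\rangle\le(r+\Lambda)\|P_{V^\perp}D_v\|_{\rm op}.$$

Thus an incomplete $V$ has a net point $v$ with $\|P_{V^\perp}D_v\|_{\rm op}\ge\kappa$, for a constant $\kappa>0$.

For any $V$ and $v$, each column of $D_v$ equals $-\int_A\nabla(\psi e^{-\Phi})$, where $\psi$ is $\varphi$ or $\varphi z_j$. Its component along $u\perp U$ vanishes, because $A$ is a union of full lines in direction $u$, and $\psi e^{-\Phi}$ and its gradient are integrable. So all columns lie in $U$. Eq. 2 also gives $\|D_v\|_{\rm op}\le C$.

By Hölder's inequality, replacing $\mathbf 1_A$ with $b$ changes $D_v$ by at most $C\sqrt\zeta$ in operator norm. Zeroing the contribution of examples with $\|z\|+\|S\|>t\sqrt m$ changes it by at most $C/t$. For constant $t$, the remaining random matrix $X$ satisfies $\|X\|,\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|=O(m)$. Given a constant $\eta>0$, choose $\zeta$ small and $t$ large. The matrix Bernstein inequality (Tropp, 2012) then gives estimates with $\|\hat D_v-D_v\|_{\rm op}\le\eta$ at all net points, from $O(m\log(m/\iota))$ examples.

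**Step 3: termination.** Start with $V=0$. For each net point, find a unit vector $u$ attaining at least half of $\|P_{V^\perp}\hat D_v\|_{\rm op}$. Repeated squaring does this in $O(m^3\log(2m))$ operations. If some $v$ gives $\|P_{V^\perp}\hat D_vu\|\ge\kappa/4$, add $\hat D_vu$ to $V$ and repeat. Otherwise return $V$. For $\eta\le\kappa/2$, the returned subspace is not incomplete.

Suppose that $r+1$ vectors were added. They would span a parallelepiped of volume at least $(\kappa/4)^{r+1}$. Each has norm at most $C$ and lies within $\eta$ of $U$, so this volume is at most $(r+1)\eta C^r$. For small $\eta$ this is impossible. $\square$

## A.3 LOCATING THE PIECES

**Lemma A.4.** *For each $p>0$ there are $\zeta,C_0>0$ and a procedure LOCATE with the following guarantee. Let $M=\max_k\ell_k$ have at most $s$ affine pieces, with slopes of norm at most $d$. Let the label $F$ satisfy $\Pr(|F-M|>B)\le\zeta$ for a known $B\ge1$. From $O(m\log d\,\log(m\log d/\iota))$ examples, LOCATE returns at most $s$ affine functions such that, with probability at least $1-\iota$:*

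*(i) every piece with $\Pr(M=\ell_k)\ge p$ is within $C_0B$ of a returned function;*

*(ii) every returned function is within $C_0B$ of a piece.*

*The constants do not depend on $B$.*

*Proof.* Call the pieces in (i) *visible*. We choose small constants in the order $\eta$, then $\theta\le\eta$ and $\zeta\le p/8$. At each scale $\Delta\ge B/\theta$, we maintain candidates that include a $2\eta\Delta$-approximation of every visible piece.

**Initialization.** Fix a visible piece. With probability at least $p/2$, an example lies in its cell and satisfies $|F-\ell_k(0)|\le B+Cd$. Take the labels of $O(\log(1/\iota))$ examples as constant candidate functions. The invariant then holds at a scale $\Delta=O(d+B)$.

**Pruning.** Let $\tau=C_1\eta\Delta$, with $C_1=C_1(p,K)\ge1$ large. A $2\eta\Delta$-approximation $L$ of a visible piece satisfies $\Pr(|F-L|\le\tau)\ge3p/4$, by Chebyshev's inequality. Estimate this probability to within $p/4$ for all candidates, and keep those with estimate at least $p/2$.

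Every kept $L$ satisfies $\Pr(|M-L|\le2\tau)\ge p/8$. So some piece has $\Pr(|\ell_k-L|\le2\tau)\ge p/(8s)$. By Eq. 8, $\|\ell_k-L\|\le C\tau$, which is at most $\Delta/10$ for small $\eta$. A maximal $\Delta/4$-separated subset of the kept candidates therefore has at most $s$ members. It approximates each visible piece within $\Delta/4+2\eta\Delta\le\Delta/2$.

If $\Delta/2<B/\theta$, return this subset. Then (i) and (ii) hold with $C_0=1/\theta$. Otherwise halve $\Delta$ and refine each member as follows.

**Refinement.** Suppose $\|L-\ell_k\|\le\Delta$ for a visible piece. Put $M'=(M-L)/\Delta$ and $\ell'=(\ell_k-L)/\Delta$, and let $\gamma=\nabla\ell'$. Let $U$ be the span of the slopes of $M'$, and take $\vartheta,\Lambda$ from Eq. 9. Run SEARCH with

$$r=s,\quad E=\{M'\le\Lambda+3\},\quad H=\emptyset,\quad\Lambda_1=\frac{2\Lambda+6}\eta,\quad b=\mathbf 1\Big\{\frac{F-L}\Delta>\Lambda+3\Big\}.$$

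For a deep point $z_0$ of the cell, with $W\supseteq U$, we have $M'=\ell'$ and $|\ell'|\le\Lambda+2$ on $\mathbb B(z_0,\vartheta)$. So every piece of $M'-(\Lambda+3)$ is at most $-1$ at $P_Uz_0$, and has norm at least $1/(1+\Lambda)$. By Eq. 8, the label $b$ is wrong with probability at most $\zeta+C\sqrt\theta$. For small $\zeta$ and $\theta$, Lemma A.3 applies.

Let $V$ be the output, and suppose $\|P_{V^\perp}\gamma\|>\eta$. Take a deep $z_0$ for $W=U+V$, and move a distance $\Lambda_1$ in the direction $P_{V^\perp}\gamma$ to reach $z_1$. Then $M'\ge\ell'>\Lambda+3$ on $\mathbb B(z_1,\vartheta)$. This makes $V$ incomplete, a contradiction.

Hence $\gamma$ is within $\eta$ of $V$. Take as new candidates the functions $L+\Delta L'$, where $L'$ ranges over an $\eta$-net of the affine functions of norm at most one with slope in $V$. This restores the invariant. There are $O(\log d)$ scales, and a union bound finishes the proof. $\square$

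## A.4 FITTING A GROUP

Call a nonzero residual $R$ with label $Y$ *$(\rho,G)$-separated* if Eq. 3 holds with at most $s$ centers that are pairwise at least $G$ apart, and

$$\Pr(|Y-R|>|R|/G)\le1/G.$$

The exact label $Y=R$ always satisfies the last condition. We use the notation of Eq. 4.

**Lemma A.5.** *Fix $\rho$ and $a$. The following hold uniformly over $(\rho,G)$-separated residuals.*

*(a) For each $\zeta>0$ there is $B(\rho,\zeta)\ge1$ such that $\Pr(|\log|Y|-M|>B)\le\zeta$ for all large $G$.*

*(b) Let $\|L-\ell_k\|\le a$ and $h=e^{\langle\beta_k,z\rangle-L}h_k$. Then $h\in\mathcal E(2s,\rho+a)$ and $\|h\|_\circ\le e^{2a}$. As $G\to\infty$, we have $e^{-L}Y-h\to0$ on $\Omega_k$ and $|e^{-L}Y|\to\infty$ off $\Omega_k$, outside events of vanishing probability.*

*Proof.* By Lemma A.2(b), outside an event of probability $\zeta/2$, all ratios $|h_k(z)|/\nu_k$ lie in $[1/C,C]$, where $C=C(\rho,\zeta)$. By Eq. 7, outside an event of probability $O(G^{-1/2})$, distinct pieces differ at $z$ by at least $\sqrt G$. Exclude also the event that the label is inaccurate. For the remaining $z\in\Omega_j$,

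$$Y=e^{\langle\beta_j,z\rangle}h_j(z)\,(1+o(1)).$$

This gives (a). The first assertions of (b) follow from $h=e^{\ell_k-L}h_k/\nu_k$. On $\Omega_k$, the display reads $e^{-L}Y=h(1+o(1))$. Off $\Omega_k$, it gives $|e^{-L}Y|\ge e^{\sqrt G+\ell_k-L}/(2C)$. Both $h$ and $\ell_k-L$ are uniformly bounded in probability, and $\zeta$ is arbitrary. This proves (b). $\square$

**Lemma A.6.** *Fix $\rho,a,p,\eta>0$. For all large $G$, there is a procedure FIT with the following guarantee in the setting of Lemma A.5(b). Given $L$ and $O(m\log(m/\iota))$ examples, it returns either nothing or some $g\in\mathcal E(2s,\rho+a)$. With probability at least $1-\iota$, any returned $g$ satisfies $\|g-h\|_\circ\le\eta$, and some $g$ is returned if $\Pr(\Omega_k)\ge p$.*

*Proof.* Let $C_2$ be the constant of Lemma A.2(b) for $\mathcal E(4s,\rho+a)$ and failure probability $p/16$. Put $\eta_1=\eta/(4C_2^2)$ and $Y'=e^{-L}Y$.

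**Finding a subspace.** Suppose $\Pr(\Omega_k)\ge p$. Let $U$ be spanned by the exponents of $h$ and the differences of the centers, so $\dim U\le3s$. Take $\vartheta,\Lambda$ from Eq. 9, and $\Lambda_0$ from Lemma A.3 with $r=3s$. By Lemma A.2(a), there is a constant $\Theta$ with $|h|\le\Theta-1$ on $\{\|P_Uz\|\le\Lambda_0\}$. Set

$$E=\Omega_k,\qquad H=\{|h|>\Theta\},\qquad b=\mathbf 1\{|Y'|>\Theta\}.$$

We claim that every $V$ with $\dim V\le3s$ and $\|h-h\circ P_V\|_\circ>\eta_1$ is incomplete, for suitable constants $\Lambda_1$ and $\vartheta$. Since $h-h\circ P_V\in\mathcal E(4s,\rho+a)$, Eq. 9 and Lemma A.2(b) give a deep point $z_0$ with

$$|h(z_0)-h(P_Vz_0)|\ge\eta_1/C_2.$$

We may take $z_0\in U+V$. The line through $z_0$ and $P_Vz_0$ is orthogonal to $V$. By Lemma A.2(a) and (c), it contains a point $z_1$, within a constant distance $\Lambda_1$ of $z_0$, where $|h(z_1)|>\Theta+1$. By the gradient bound, $H$ contains a ball of constant radius about $z_1$. Decreasing $\vartheta$ proves the claim. These choices are not circular, because $\Lambda_0$ does not depend on $\Lambda_1$ or $\vartheta$.

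Since $\|h\pm\Theta\|_\circ\ge1$, Lemma A.2(b) shows that $\Pr(||h|-\Theta|\le t)\to0$ uniformly as $t\to0$. With Lemma A.5(b), this gives $\Pr(b\ne\mathbf 1_{E^c\cup H})\to0$ as $G\to\infty$. For large $G$, SEARCH therefore returns $V$ with $\|h-h\circ P_V\|_\circ\le\eta_1$.

**Choosing a function.** By Lemma A.2(a), the set of $g\in\mathcal E(2s,\rho+a)$ with exponents in $V$ and $\|g\|_\circ\le e^{2a}$ has an $\eta_1$-net of constant size. In orthonormal coordinates on $V$, this net can be fixed in advance. For each member, estimate $\Pr(|Y'-g|\le3C_2\eta_1)$ to within $p/4$. Return any $g$ whose estimate is at least $p/2$.

If $\Pr(\Omega_k)\ge p$, the net point nearest to $h\circ P_V$ is within $2\eta_1$ of $h$. Its probability is at least $p-p/16-o(1)\ge3p/4$, so it passes.

Conversely, whatever $\Pr(\Omega_k)$ and $V$ may be, a returned $g$ has probability at least $p/4$. The part of the tested event outside $\Omega_k$ has probability $o(1)$, because $g$ is bounded in probability. So $\Pr(|h-g|\le4C_2\eta_1)\ge p/8$. Lemma A.2(b) now gives $\|h-g\|_\circ\le4C_2^2\eta_1=\eta$. $\square$

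## A.5 PROOF OF THEOREMS 3.1 AND 4.2

Set $p=\delta/(16s)$. Take $C_0,\zeta$ from Lemma A.4, and decrease $\zeta$ so that $\zeta\le\delta/16$.

We first assume that the true orders fall into groups of a known radius $\rho_0$, centered at true orders $\beta_k$ that are pairwise at least $G$ apart. Here $G=G(\rho_0)$ is large enough for every requirement below. Write $f=\sum_kf_k$, where $f_k$ has $s_k$ terms. Taking $B(\cdot,\zeta)$ nondecreasing, define

$$a_j=C_0B(\rho_j,\zeta),\qquad\rho_{j+1}=\rho_j+2a_j,\qquad \rho=\rho_s,\quad a=a_s,\quad B=B(\rho,\zeta).$$

We then fix a contraction factor $\lambda\in(0,1)$, next the accuracy $\eta$ of FIT, and finally $G>4a$.

**The invariant.** The algorithm starts with $\hat f=0$ and keeps at most one *anchor* $\hat\beta_k$ per group. An anchor created in a round that began with $j$ anchors satisfies $\|\hat\beta_k-\beta_k\|\le a_j$. It is given the permanent radius $b_k=a_j+\rho_0$, so its ball contains all the true orders of the group.

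The hypothesis is $\hat f=\sum_k\hat f_k$. Each $\hat f_k$ has at most $s_k$ terms, with orders in the ball of its anchor, and is zero if there is no anchor. Consequently, when $j$ anchors exist, the residual is $(\rho_j,G)$-separated. With exact labels, a nonzero residual is almost surely nonzero on an example, so the algorithm can detect $R=0$ and stop.

**One round.** Run LOCATE on $\log|Y|$ with the bound $B(\rho_j,\zeta)$, as Lemma A.5(a) permits. Each output $L$ is within $a_j$ of a unique piece $\ell_k$. Assign $L$ to the anchor within $2a$ of $\nabla L$. If there is none, make $\nabla L$ a new anchor. Since $G>4a$, the assignment is correct.

Run FIT for each output, with parameters $\rho,a,p,\eta$ and the residual from the start of the round. For every group that receives a fit, keep one pair $(L,g)$ and define

$$u=e^{-\langle\hat\beta_k,z\rangle}(\hat f_k+e^Lg),\qquad u^*=e^{-\langle\hat\beta_k,z\rangle}f_k .$$

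The function $u\in\mathcal E(3s,\rho+3a)$ is known. Since $f_k-\hat f_k=e^Lh$,

$$\|u-u^*\|_\circ\le e^{L(0)+2a}\eta. \tag{11}$$

Let $W$ be the span of the exponents of $u$. Find the least $n$ for which there is a sum $w=\sum_{l\le n}c'_le^{\langle\gamma_l,z\rangle}$ with

$$\gamma_l\in W,\qquad\|\gamma_l\|\le b_k,\qquad|w-u|_{4s}\le C_3e^{L(0)}\eta. \tag{12}$$

Because $u=u\circ P_W$, Eq. 11 remains true with $u^*\circ P_W$ in place of $u^*$. By Lemma A.2(a), $u^*\circ P_W$ satisfies Eq. 12 for a suitable $C_3$ independent of $\eta$. Hence $n\le s_k$.

We have $\nabla^jw(0)=\sum_lc'_l\gamma_l^{\otimes j}$ and $\dim W\le3s$. So Eq. 12 is a system of boundedly many polynomial inequalities, of bounded degree, in boundedly many unknowns. Such a system can be decided, and a solution found, with a bounded number of arithmetic operations, comparisons and univariate root extractions (Basu et al., 2006).

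Replace $\hat f_k$ by $e^{\langle\hat\beta_k,z\rangle}w$. This preserves the invariant. By Eqs. 11 and 12, Lemma A.2(a) and $e^{L(0)}\le e^a\nu_k$, the new error satisfies

$$\nu_k^{\rm new}\le e^a\|u^*-w\|_\circ\le C\eta\,\nu_k\le\lambda\nu_k$$

for small $\eta$. Thus no error increases, and every group with $\Pr(\Omega_k)\ge p$ has its error multiplied by at most $\lambda$.

**Convergence.** Let $M_t$ be the function $M$ after $t$ rounds. It is pointwise nonincreasing in $t$. It drops by at least $\ln(1/\lambda)$ at $z$, unless $z$ lies in a cell of probability below $p$ or two pieces are within $\ln(1/\lambda)$ of each other at $z$. For large $G$, this exceptional event has probability at most

$$sp+Cs^2\ln(1/\lambda)/G\le\delta/8.$$

For Theorem 3.1, take $\lambda=1/e$ and run $T=\lceil2\ln(1/\varepsilon)+4B\rceil$ rounds. By Markov's inequality, a random $z$ is exceptional in more than half of them with probability at most $\delta/4$. All other $z$ satisfy $M_T(z)\le M_0(z)-T/2$. Apply Lemma A.5(a) to the first and last residuals. With probability at least $1-3\delta/8$,

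$$|f-\hat f|\le e^{M_T+B}\le e^{2B-T/2}|f|\le\varepsilon|f|.$$

**Removing the grouping assumption.** Put $\varrho_0=1$ and $\varrho_{i+1}=\varrho_i+G(\varrho_i)$. Begin with singleton groups. At step $i$, if two centers are closer than $G(\varrho_i)$, merge their groups and keep one of the two centers. All radii are then at most $\varrho_{i+1}$. There are at most $s-1$ merges, so the assumption holds with $\rho_0=\varrho_i$ for some $i<s$.

Run the algorithm for all $s$ choices. A call that exceeds its dimension or list-size bound returns nothing. A run is abandoned if it needs more than $s$ anchors or terms. On fresh examples, estimate $\Pr(|\hat f-f|>\varepsilon|f|)$ to within $\delta/4$ for each output, and return the best. Its true error probability is at most $3\delta/8+\delta/2<\delta$.

**Cost.** There are $O(\log(1/\varepsilon))$ rounds, each with $O(\log d)$ searches and tests. Give each the failure probability $c/(\ln d\,\ln(1/\varepsilon))$. The total is $N=O(n_0\log(2n_0))$ examples and $O(m^2N)$ operations. This proves Theorem 3.1.

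**Noisy labels.** For Theorem 4.2, run a single round with $\lambda=\varepsilon e^{-2B}/4$, and define $G(\cdot)$ and the $\varrho_i$ accordingly. In this round $R=f$. If the noise parameter is at most $\min_{i<s}1/G(\varrho_i)$, the label $Y=y$ meets the definition in Appendix A.4.

In the run with the correct scale, $M_1\le M_0+\ln\lambda$ outside probability $\delta/8$. Two applications of Lemma A.5(a) give $|\hat f-f|\le\varepsilon|f|/4$ outside probability $\delta/4$. Select among the runs by the frequency of $|\hat f-y|>\varepsilon|y|/2$, estimated to within $\delta/4$.

Take the noise parameter also below $\min(\varepsilon,\delta)/8$. Then the correct run fails this test with probability at most $3\delta/8$, and the selected run fails it with probability at most $7\delta/8$. On an accurately labeled example, passing the test implies $|\hat f-f|\le\varepsilon|f|$. Eq. 6 follows. $\square$

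## A.6 PROOF OF COROLLARY 4.1

**Lemma A.7.** *Let $R$ be a real exponential sum with at most $n$ terms and exponents of any size. Suppose that it has a term $c\,e^{\langle\alpha,z\rangle}$, with $c\ne0$, whose exponent is at distance at least $\xi\in(0,1]$ from all the others. Then, with $C=C(n,K)$,*

$$\Pr\big(|R(z)|\ge(\xi/C)^n|c|e^{\langle\alpha,z\rangle}\big)\ge3/4.$$

*Proof.* The case of one term is trivial. Otherwise let $W$ be the span of the differences $\gamma_l$ between the other exponents and $\alpha$. Since $\dim W<n$, a random unit vector $u\in W$ satisfies $|\langle\gamma_l,u\rangle|\ge\xi/C'$ for all $l$ with positive probability, for some $C'=C'(n)$. Fix such a $u$. On each line in direction $u$, the ratio $R/(ce^{\langle\alpha,z\rangle})$ has the form

$$h(t)=1+\sum_la_le^{\mu_lt},\qquad|\mu_l|\ge\xi/C'.$$

Let $\mathsf T$ be translation by $\vartheta>0$. The operator $\prod_l(\mathsf T-e^{\mu_l\vartheta})/(1-e^{\mu_l\vartheta})$ maps $h$ to $1$. It combines at most $n$ values of $h$, spaced $\vartheta$ apart, with total absolute weight at most

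$$\prod_l\coth(|\mu_l|\vartheta/2)\le1/\theta,\qquad\text{where }\theta=\big(1+2C'/(\xi\vartheta)\big)^{-n}<1.$$

So $\{|h|<\theta\}$ contains no interval of length $n\vartheta$. By Rolle's theorem, each of $h\pm\theta$ has fewer than $n$ real zeros, so this set has at most $2n$ components. Its length is therefore at most $2n^2\vartheta$ on every line. Integrating the upper bound of Eq. 7 over $W$ bounds its probability by $C\vartheta$. Choose the constant $\vartheta$ so that this is at most $1/4$. $\square$

*Proof of Corollary 4.1.* Suppose that no order of $\hat f$ lies within $\xi$ of $\alpha_l$. Then Lemma A.7 applies to $f-\hat f$ and its term $c_le^{\langle\alpha_l,z\rangle}$, with $n=2s$. By Chebyshev's inequality, $\max_j|\langle\alpha_j-\alpha_l,z\rangle|\le Cd$ with probability at least $3/4$. This event, the event of Lemma A.7 and the event in Eq. 6 each fail with probability at most $1/4$, so they have a common point. At that point,

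$$(\xi/C)^{2s}|c_l|\le\varepsilon\,s\,e^{Cd}\max_j|c_j|.$$

Since $|c_l|\ge\xi\max_j|c_j|$, this is false for the stated choice of $\varepsilon$. Thus each of the $s$ disjoint balls $\mathbb B(\alpha_l,\xi)$ contains an order of $\hat f$. As $\hat f$ has at most $s$ terms, the matching is a bijection. $\square$
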